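# EXACT FORECAST BUDGETS BY COUNTING DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of a sampled forecaster needs a score whose mean is proportional to a population projection residual. On a finite domain, the PathTail theorem identifies the fewest samples permitting such a score with the degree of a primitive polynomial vector. Its proof rests on unique factorization in several variables. We prove the full theorem from the least-squares normal equations. One lemma, obtained by differentiating those equations once, reduces the problem to a dimension count. The count also explains the threshold: it is the number of independent directions in which the residual moves as the predictive law varies. As consequences, the minimum budget always admits a companion that is nonnegative on every batch, and one generic regression followed by a rank calculation determines that budget.

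## 1 INTRODUCTION

A forecaster that returns only sampled trajectories does not reveal its predictive law. An auditor who wants to remove nuisance effects under that law must therefore work with a finite batch. Anonymous (2026), referred to below as PathTail, shows that an ordinary fit to the batch can bias the audited quantity, and repairs this with exact score–companion pairs. Its main theorem gives the smallest batch size for which a pair exists.

That size is defined by clearing the denominator of the residual and cancelling common polynomial factors. The original proof, the only one we know, works through this definition. It needs unique factorization for the lower bound, a divisibility argument to obtain a companion, and a sign argument to make the companion's mean positive.

We start from a linear space instead: the span $\mathcal W$ of the differences between residuals under different laws. Regression on $\mathcal W$ alone reproduces every residual, so $\dim\mathcal W$ paths suffice. A single lemma shows that this number is optimal and equals the primitive degree. Our contributions are:

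- **An elementary proof of the budget theorem.** We prove both directions under the original hypotheses, with none of the three arguments just listed (Section 3.1 and Appendices A.1–A.2).
- **A linear description of the optimum.** The same proof gives a rank formula for the budget and an explicit pair that attains it (Section 3.2).

## 2 THE RESIDUAL AND ITS EXACT SCORES

### 2.1 Defining the Residual and Its Degree

Let $\mathcal X$ be a finite state space. We identify functions on $\mathcal X$ with vectors and write $gh$ for the pointwise product. Fix a *nuisance space* $\mathcal N$ of dimension $p$ and a *target* $f\notin\mathcal N$. PathTail also assumes that $\mathcal N$ contains the constants, which we will not need.

For any real weight vector $P$, put $\langle g,h\rangle_P=\sum_xP_xg(x)h(x)$. When all weights are positive, written $P>0$, this is an inner product. It defines the *residual*
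$$r_P=(I-\Pi^P_{\mathcal N})f,$$
which is nonzero, continuous in $P$, and unchanged by rescaling $P$. Since $\mathbb Rf+\mathcal N$ is the orthogonal sum of $\mathbb Rr_P$ and $\mathcal N$,
$$u\in\mathbb Rr_P\quad\Longleftrightarrow\quad u\in\mathbb Rf+\mathcal N\ \text{ and }\ \langle u,h\rangle_P=0\ \text{ for all }h\in\mathcal N.\tag{1}$$

A *form* is a homogeneous polynomial in the variables $P_x$. For a subspace $\mathcal L$ with a fixed basis, let $d_{\mathcal L}(P)$ be the determinant of its Gram matrix, with $d_{\{0\}}=1$. This form has degree $\dim\mathcal L$ and is positive for $P>0$. Changing the basis multiplies it by a positive constant. By Cramer's rule, for every fixed $h$,
$$d_{\mathcal L}(P)\,(I-\Pi^P_{\mathcal L})h\quad\text{is a vector of forms of degree }\dim\mathcal L.\tag{2}$$

In particular, $\mathcal R(P)=d_{\mathcal N}(P)r_P$ has degree $p$. Let $\kappa$ be the greatest common homogeneous factor of its nonzero coordinates. The *primitive residual vector* and *primitive degree* are
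$$V=\mathcal R/\kappa,\qquad q=\deg V=p-\deg\kappa.$$
We use only that $\kappa$ is a common homogeneous factor of the largest possible degree.

### 2.2 Scores as Polynomials

An *exact pair with budget $M$* consists of a bounded score $U(X_{1:M},y)$ and a bounded companion $B(X_{1:M})$. They may be randomized but may not depend on $P$. For every probability vector $P>0$, iid paths $X_1,\dots,X_M\sim P$ and every state $y$, they must satisfy
$$\mathbb E_PU(X_{1:M},y)=c(P)r_P(y),\qquad \mathbb E_PB(X_{1:M})=c(P)\ge0,\tag{3}$$
where $c$ is not identically zero.

After averaging out any internal randomness, a statistic $T$ has mean
$$\mathbb E_PT=\sum_{x_1,\dots,x_M}T(x_1,\dots,x_M)\,P_{x_1}\cdots P_{x_M}.\tag{4}$$
This is a form of degree $M$. Conversely, every such form is a mean: assign the coefficient of each monomial to one ordering of its states, and set $T=0$ elsewhere. The resulting statistic is a finite table and hence bounded.

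### 2.3 Related Work

The problem, the primitive degree and the budget theorem are due to Anonymous (2026, Theorems 1 and 5). The correspondence (4) between sample size and degree goes back to Halmos (1946). McCormack (2025) develops it for unbiased tests. Both the original proof and ours use it.

Ben-Tal & Teboulle (1990) place weighted least-squares solutions in the convex hull of the solutions of square subsystems. Dereziński et al. (2019) use determinant weights to make random-design regression unbiased, and PathTail's Volume score applies their identity to $\mathcal N$. Our construction applies it to $\mathcal W$.

The determinant $d_{\mathcal N}$ is also known as a configuration polynomial. Its irreducible factors correspond to the positive-rank connected components of the underlying matroid (Denham et al., 2021, Proposition 3.8). The block factorization in Appendix A.2 is an instance of the easy half of that result, and we do not need irreducibility. The step we add is Lemma 4, which obtains the blocks and the lower bound together.

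## 3 FORECAST BUDGETS AS DIMENSIONS

### 3.1 In How Many Directions Does the Residual Move?

Consider PathTail's five-state example. The nuisance space fits a line on three equally spaced states $a_0,a_1,a_2$ and, separately, a constant on two states $b_0,b_1$. For the target $\mathbf 1\{b_1\}$, changing $P$ moves only the fitted constant. For $\mathbf 1\{a_2\}$, it moves only the intercept and slope. For their sum, it moves all three coefficients. The minimum budgets are one, two and three.

To make the same count in general, define
$$\mathcal W=\operatorname{span}\{r_P-r_{P'}:P,P'>0\}.$$
Every residual lies in $f+\mathcal N$, so $\mathcal W\subseteq\mathcal N$.

**Theorem 1 (Minimum budget).** *Let $\mathcal X$ be finite and $f\notin\mathcal N$. There is an exact pair with budget $M$ if and only if $M\ge q$. Moreover,*
$$q=\dim\mathcal W\le p.$$

The equivalence and the bound $q\le p$ are PathTail's theorem. The equality with $\dim\mathcal W$ comes from our proof.

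Cramer's rule on $\mathcal W$ gives a pair with $\dim\mathcal W$ paths. For the converse, take any monomial in the mean of an exact score. It involves at most $M$ states. The normal equations force a nuisance function that vanishes at those states to vanish wherever any residual is nonzero. An element of $\mathcal W$ is therefore determined by at most $M$ values, and $\dim\mathcal W\le M$. The same observation exhibits the factor cancelled from $\mathcal R$. Appendices A.1–A.2 give the complete proof.

### 3.2 Attaining and Computing the Budget

PathTail notes that its minimum-budget companion can take negative values. Regression on $\mathcal W$ allows the companion to be a square.

**Corollary 2 (Nonnegative companion).** *Let $w=(w_1,\dots,w_q)^\top$ list a basis of $\mathcal W$, and let $h=r_{P_0}$ for any fixed $P_0>0$. Let $\Phi$ be the $q\times q$ matrix with rows $w(X_i)^\top$, and let $h_X$ be the column with entries $h(X_i)$. Then*
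$$B=(\det\Phi)^2,\qquad U(y)=\det\Phi\cdot\det\begin{pmatrix}\Phi&h_X\\ w(y)^\top&h(y)\end{pmatrix}$$
*is an exact pair with budget $q$ and $c(P)=q!\,d_{\mathcal W}(P)>0$.*

PathTail computes $q$ by expanding over row subsets and taking a symbolic greatest common divisor. In exact arithmetic, one weighted regression is enough.

**Corollary 3 (Rank formula).** *Let the columns of $\Psi$ be a basis of $\mathcal N$. For Lebesgue-almost every $P>0$, the degree $q$ equals the rank of the rows of $\Psi$ indexed by $\{y:r_P(y)\ne0\}$.*

In the five-state example, orthogonality makes $(P_xr_P(x))_x$ a multiple of $(1,-2,1)$ on the first block and of $(1,-1)$ on the second. On each block, the residual is thus either identically zero or nowhere zero. The blocks have ranks two and one, which gives the three budgets above and shows that $q<p$ can occur. Appendix A.3 proves both corollaries.

## 4 DISCUSSION AND CONCLUSION

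An exact score needs one forecast path for each nuisance direction in which the fit depends on the unknown law. The remaining directions are supported where every residual is zero, and their Gram determinant is the factor that cancels.

Our proof and the original are of similar printed length. The simplification lies in the tools and in the number of separate arguments (Table 1). Ours uses orthogonal projection, Cramer's rule, the product rule, and the fact that a nonzero polynomial cannot vanish on a nonempty open set. Like the original theorem, it concerns fixed budgets on finite domains and says nothing about detection power.

Table 1: **What each step requires.**

| Step | PathTail, Appendix A.4 | This paper |
|---|---|---|
| Minimum budget equals $q$ | Reduced fractions and unique factorization of multivariate polynomials | Lemma 4 and a dimension count |
| Companion mean is a polynomial | A separate proof that $\kappa$ divides $d_{\mathcal N}$ | It is a Gram determinant |
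| Companion mean is positive | Nonvanishing of $\kappa$ on the connected open simplex | It is a Gram determinant |

## REFERENCES

C. Andréief. Note sur une relation entre les intégrales définies des produits des fonctions. *Mémoires de la Société des Sciences Physiques et Naturelles de Bordeaux*, series 3, 2:1–14, 1886.

Anonymous. PathTail: Preserving calibration targets from finite forecast samples. Manuscript under review for ICLR 2027, 2026.

Aharon Ben-Tal and Marc Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

Graham Denham, Mathias Schulze, and Uli Walther. Matroid connectivity and singularities of configuration hypersurfaces. *Letters in Mathematical Physics*, 111, 2021. arXiv:1902.06507.

Michał Dereziński, Manfred K. Warmuth, and Daniel Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. In *International Conference on Artificial Intelligence and Statistics*, PMLR 89, pp. 944–953, 2019. arXiv:1810.02453.

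Paul R. Halmos. The theory of unbiased estimation. *The Annals of Mathematical Statistics*, 17(1):34–43, 1946.

Andrew McCormack. On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259, 2025.

## A PROOFS

We prove the lemma, then the theorem, then the corollaries. Throughout, $k=\dim\mathcal W$.

### A.1 The States in One Monomial

Call $H$ a *residual form of degree $m$* if it is a vector of degree-$m$ forms, not all zero, such that $H(P)\in\mathbb Rr_P$ for every $P>0$.

**Lemma 4 (Disjoint supports).** *If a residual form of degree $m$ exists, then $\mathcal N$ has a subspace $\mathcal K$ of dimension at least $p-m$ such that*
$$g\,r_P=0\qquad\text{for all }g\in\mathcal K\text{ and }P>0.$$
*Consequently $gw=0$ for all $g\in\mathcal K$ and $w\in\mathcal W$, the intersection $\mathcal K\cap\mathcal W$ is zero, and $m\ge k$.*

*Proof.* Let $H$ be the residual form and choose a monomial occurring in one of its coordinates. It contains the variables of at most $m$ states. Let $\mathcal K$ consist of the functions in $\mathcal N$ that vanish at those states, so that $\dim\mathcal K\ge p-m$.

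Fix $g\in\mathcal K$. Given $P>0$, obtain $P^\circ$ by setting $P_x$ to zero wherever $g(x)\ne0$, and put $u=H(P^\circ)$. The chosen monomial survives this substitution, so $u\ne0$ for a dense set of $P$. We show that $gu=0$ and $u\in\mathbb Rr_P$.

By (1),
$$H(P)\in\mathbb Rf+\mathcal N,\qquad \langle H(P),h\rangle_P=0\quad(h\in\mathcal N).\tag{5}$$
These are polynomial identities on $P>0$, so they hold for all real weights. Take $h=g$ and differentiate with respect to $P_y$:
$$g(y)H_y(P)+\sum_xP_x\,g(x)\,\frac{\partial H_x}{\partial P_y}(P)=0.$$
At $P^\circ$, every product $P^\circ_xg(x)$ is zero. Hence $gu=0$.

Thus $u$ vanishes wherever $P$ and $P^\circ$ differ. Equation (5) at $P^\circ$ gives $u\in\mathbb Rf+\mathcal N$ and
$$\langle u,h\rangle_P=\langle u,h\rangle_{P^\circ}=0\qquad(h\in\mathcal N).$$
By (1), $u\in\mathbb Rr_P$. Therefore $gr_P=0$ whenever $u\ne0$, and by continuity for all $P>0$.

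By linearity, $gw=0$ for every $w\in\mathcal W$. If $g$ itself lies in $\mathcal W$, then $g^2=0$. So $\mathcal K\cap\mathcal W=\{0\}$, and $(p-m)+k\le p$. □

### A.2 The Minimum Budget

*Proof of Theorem 1.* We show that the minimum budget is $k$ and that $k=q$.

**Construction.** Fix $P_0>0$. The vector $r_P$ lies in $r_{P_0}+\mathcal W$ and is $P$-orthogonal to $\mathcal W$, so
$$r_P=(I-\Pi^P_{\mathcal W})\,r_{P_0}.\tag{6}$$
By (2), $d_{\mathcal W}(P)r_P$ is a residual form of degree $k$. By (4), its coordinates and $d_{\mathcal W}(P)$ are means of bounded statistics of $k$ paths. These form an exact pair with $c=d_{\mathcal W}>0$. A larger budget can leave its extra paths unused.

**Lower bound.** For any exact pair with budget $M$, the mean score is a vector of degree-$M$ forms by (4). By (3) and homogeneity, it is a residual form. Lemma 4 gives $M\ge k$.

**The primitive degree.** For $P>0$ we have $\kappa(P)V(P)=d_{\mathcal N}(P)r_P\ne0$. So $V$ is a residual form, and Lemma 4 gives $q\ge k$.

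Finally, apply Lemma 4 to the degree-$k$ residual form $d_{\mathcal W}(P)r_P$. Since $\dim\mathcal K\ge p-k$ and $\mathcal K\cap\mathcal W=\{0\}$,
$$\mathcal N=\mathcal K\oplus\mathcal W.\tag{7}$$
Products between the two summands vanish, so in a basis adapted to (7) the Gram matrix is block diagonal for every $P$. Hence $d_{\mathcal N}=d_{\mathcal K}d_{\mathcal W}$ and
$$\mathcal R(P)=d_{\mathcal K}(P)\cdot\big(d_{\mathcal W}(P)r_P\big).$$
This displays a common homogeneous factor of degree $p-k$, so $q\le k$. Thus $q=k\le p$. □

### A.3 The Explicit Pair and the Rank Formula

*Proof of Corollary 2.* For functions $a_1,\dots,a_q,b_1,\dots,b_q$ on $\mathcal X$, the identity of Andréief (1886) states that
$$\mathbb E_P\big[\det(a_j(X_i))\det(b_j(X_i))\big]=q!\,\det\big(\langle a_i,b_j\rangle_P\big).$$
It follows by expanding both determinants and using independence. Taking $a=b=w$ gives $\mathbb E_PB=q!\,d_{\mathcal W}(P)$.

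Put $G=\mathbb E_P[ww^\top]$ and $v=\mathbb E_P[wh]$. Expand the bordered determinant in $U$ along its last row and apply the identity to each minor:
$$\mathbb E_PU(y)=q!\det\begin{pmatrix}G&v\\ w(y)^\top&h(y)\end{pmatrix}=q!\,d_{\mathcal W}(P)\,\{h(y)-w(y)^\top G^{-1}v\}.$$
By (6), the expression in braces is $r_P(y)$. □

*Proof of Corollary 3.* Let $S$ be the set of states at which some residual is nonzero. In (7), the functions in $\mathcal K$ vanish on $S$ and those in $\mathcal W$ vanish outside $S$. The restriction of $\mathcal N$ to $S$ therefore has dimension $k=q$. This is the rank of the rows of $\Psi$ indexed by $S$.

For each $y\in S$, the polynomial $\mathcal R_y$ is nonzero, so its zero set has measure zero. Outside these finitely many sets, the support of $r_P$ is exactly $S$. □
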